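# The CIFF Proof Procedure on Symmetric Inputs: Lower Bounds for Every Constraint Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds on the derivations of CIFF, a proof procedure for abductive logic programming with constraints. They concern well-typed programs whose inputs contain interchangeable symbolic constants, and they hold for every sound constraint solver and every selection function.

The first bound allows arbitrary recursion and function symbols. For any program that expresses graph colourability, on a graph of chromatic number $\chi$ with $m\ge\chi$ symbolic colours, every derivation whose branches all succeed or fail has at least $m!/(m-\chi)!$ successful branches. On cliques this number is exact.

The second bound is for acyclic programs: refuting the colourability of $K_{m+1}$ with $m$ symbolic colours takes $2^{\Omega(m)}$ branches. It is tight up to the constant in the exponent, and it is false without acyclicity. It extends to clause learning over atoms that mention boundedly many colours.

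## 1 Introduction

Abductive logic programming solves a problem by searching for hypotheses that explain a query and respect some integrity constraints. When it is combined with constraint logic programming, part of this search can be handed to a solver. The CIFF procedure (Mancarella et al. 2009), an extension of IFF (Fung and Kowalski 1997), is built on this division of labour and treats the solver as a black box.

The weak completeness theorem of Mancarella et al. applies to finite derivations in which every branch succeeds or fails. We call these derivations *conclusive*. The theorem does not bound their size, and the accompanying experiments show that performance depends heavily on the program. One formulation of N-Queens leaves the search to the solver and represents all solutions by a single answer. The program for graph colouring does not use the solver, and is slower than the answer set solvers on the larger test graphs.

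Here we ask how much a better program, solver and selection function could gain together. We keep the input format of the colouring benchmark, in which colours are listed as facts, and take the colours to be symbolic constants.

1. For **every** well-typed program, the symmetries of the input bound the number of successful branches in a conclusive derivation from below. For colouring the bound is $m!/(m-\chi)!$, which the published program attains on cliques. Even for reachability it is exponential.
2. For every **acyclic** well-typed program, detecting that $m$ interchangeable constants are one too few takes $2^{\Omega(m)}$ failure branches. We give an acyclic colouring program that refutes every negative instance with $n$ vertices in $2^{O(n)}$ steps.

Both bounds are unconditional, and neither charges anything for the work of the solver.

Section 2 recalls CIFF and Section 3 defines the programs and inputs under study. Section 4 states the lower bounds and Section 5 examines their tightness. Section 6 discusses related work and Section 7 concludes. The proofs are collected in Appendix A.

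## 2 Abductive Logic Programming and CIFF

An *abductive logic program with constraints* $\langle P,A,IC\rangle_\Re$ consists of a normal logic program $P$, a set $A$ of abducible predicates, and a set $IC$ of implications $B\to H$. Here $B$ is a conjunction of literals and $H$ is a disjunction of atoms. Bodies and queries may contain constraints over a structure $\Re$, whose predicates are closed under complement.

We fix one universe of ground terms, built from Herbrand symbols and elements of $\Re$. Throughout, programs are *well-typed*: constraints and arithmetic operations apply only to terms ranging over $\Re$. Our lower bounds assume of the solver only that it never rejects a satisfiable set of constraints.

A query $Q$ *has an answer* if, for some finite set $\Delta$ of ground abducible atoms, $IC$ and some ground instance of $Q$ are true in all three-valued models of the completion of $P\cup\Delta$ (Kunen 1987). Equality and constraints are two-valued. An implication is true if, for all values of its universal variables, a body literal is false or a head atom is true. The literal $\neg a$ is written $a\to\mathit{false}$.

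A CIFF derivation builds a tree whose nodes are multisets of conjuncts. The root is $Q\cup IC$, with the variables of $Q$ existential. A selection function chooses among the following rules.

| Rule | Effect |
|---|---|
| R1 | Replace $p(\vec t)$ by its completed definition $D_1\vee\dots\vee D_k$, with new existential variables. |
| R2 | Replace $p(\vec t)\wedge B\to H$ by the implications $D_i\wedge B\to H$. |
| R3 | Given $p(\vec t)\wedge B\to H$ and an atom $p(\vec u)$, add $\vec t=\vec u\wedge B\to H$. |
| R4 | Split a disjunction, creating one successor node per disjunct. |
| R5 | For abducibles $p(\vec t),p(\vec u)$, form the cases $\vec t=\vec u\to\mathit{false}$ and $\vec t=\vec u$, dropping $p(\vec u)$ in the second. |
| R6 | Replace $\mathit{Con}\wedge B\to H$, where the constraint $\mathit{Con}$ has no universal variable, by $[\mathit{Con}\wedge(B\to H)]\vee\overline{\mathit{Con}}$. |
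| R7 | Replace unsatisfiable constraints by $\mathit{false}$. |
| R8, R9 | Rewrite an equation by a unification step. |
| R10, R11 | Use $X=t$ to substitute for $X$ in the rest of the node or, if $X$ is universal, of its implication. |
| R12 | For existential $X$, replace $X=t\wedge B\to H$ by $[X=t\wedge(B\to H)]\vee[X=t\to\mathit{false}]$. The variables of $t$ become existential in the first disjunct. |
| R13 | Move a negated body atom to the head. |
| R14–R17 | Simplify $\mathit{true}$ and $\mathit{false}$. In particular, replace $\mathit{true}\to H$ by $H$ if $H$ has no universal variable. |
| R18 | Mark a floundering node as undefined. |

In R10–R12 the term $t$ contains no arithmetic operation. An existential variable remains existential. Different copies of a conjunct are distinct, and a conjunct keeps its identity under R5 and R10.

A node containing $\mathit{false}$ is a *failure* node. A node is *successful* if it is neither failed nor undefined and no new rule application is possible. We use the following description of successful nodes from the soundness proof of Mancarella et al. (2009, Theorem 4.1).

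> **(S)** Each conjunct of a successful node is an abducible atom, an equation, a constraint, a disequality $X=t\to\mathit{false}$, or an implication $a(\vec t)\wedge B\to H$ with $a$ abducible. In the last case, R3 has been applied on the branch to this implication and each atom $a(\vec u)$ of the node.

A *failure derivation* is a finite derivation all of whose branches fail.

## 3 Formalisations and Symmetries

**Definition 3.1 (Formalisation).** A *formalisation* $\mathcal F$ consists of a program $\langle P,A,IC\rangle_\Re$, a query $Q$, and a set of *input predicates*, which are neither abducible nor defined in $P$. An *instance* is a finite set $I$ of facts for the input predicates, with constants as arguments.

We say that $\mathcal F$ *accepts* $I$ if $Q$ has an answer with respect to $\langle P\cup I,A,IC\rangle_\Re$. A *derivation for* $I$ is a CIFF derivation for this program and $Q$. A formalisation *of a decision problem* accepts its positive instances and none of its negative ones.

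The answers themselves need not describe solutions, and $A$ may even be empty.

**Definition 3.2 (Names and symmetries).** A *name* is a Herbrand constant, not an element of $\Re$, that does not occur in $\mathcal F$. A *symmetry* of $I$ is a permutation of its names that maps $I$ onto itself. A set of names is *interchangeable* if all its permutations are symmetries. For a group $\Gamma$ of symmetries, $I^\Gamma$ is the set of facts of $I$ fixed by every member of $\Gamma$.

**Example 3.1.** A colouring instance describes a loop-free graph by facts for $\mathit{vertex}$ and $\mathit{edge}$, and lists the colours by facts for $\mathit{color}$. We take the colours to be names distinct from the vertices, so they are interchangeable. The formalisation of Mancarella et al. has the empty query, the abducible $\mathit{abd\_color}$, and

$$
\begin{array}{ll}
P:& \mathit{coloring}(X)\leftarrow \mathit{color}(C)\wedge \mathit{abd\_color}(X,C)\\
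IC:& \mathit{vertex}(X)\to \mathit{coloring}(X)\\
& \mathit{edge}(X,Y)\wedge \mathit{abd\_color}(X,C)\wedge \mathit{abd\_color}(Y,C)\to \mathit{false}.
\end{array}
$$

The next definition is needed only for failure derivations.

**Definition 3.3 (Acyclicity).** An *initial conjunct* is an integrity constraint or a query literal. Within it, predicates receive signs as follows, ignoring equality and constraints.

- Predicates of query atoms, head atoms and negated body atoms are *positive*.
- Predicates of negated query atoms and unnegated body atoms are *negative*.
- Each sign of $p$ passes to the predicates in the bodies of the clauses for $p$, and is reversed by negation.

A formalisation is *acyclic* if $P$ is non-recursive and predicates can be given ranks in $\mathbb N$ so that, in each initial conjunct, every negative predicate has lower rank than every positive one.

Example 3.1 and both N-Queens programs of Mancarella et al. are acyclic. Acyclic formalisations may use nested negation, function symbols, and auxiliary abducibles with non-ground arguments.

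## 4 Lower Bounds on CIFF Derivations

### 4.1 Successful Branches

**Theorem 4.1 (Lower bound for conclusive derivations).** Let $\mathcal F$ be any formalisation, let $I$ be an instance that it accepts, and let $\Gamma$ be a group of symmetries of $I$. Every conclusive derivation for $I$ has at least

$$\min\{\,[\Gamma:\Gamma'] \;:\; \Gamma'\text{ is a subgroup of }\Gamma\text{ and }\mathcal F\text{ accepts }I^{\Gamma'}\,\}$$

successful branches.

The bound depends only on which instances are accepted. It therefore survives any reformulation of the program.

**Corollary 4.1 (Colouring and reachability).**

1. For any formalisation of colourability, on a graph of chromatic number $\chi$ with $m\ge\chi$ colours, every conclusive derivation has at least $m!/(m-\chi)!$ successful branches. On the clique $K_\chi$, Example 3.1 attains this number.
2. For each $k\ge1$ there is an instance of source–target reachability, with $3k+2$ names as vertices, on which every conclusive derivation of any formalisation of reachability has at least $3^k$ successful branches.

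The theorem rests on two propositions. The first sends all symmetries down the derivation at once, guided by a single model. We state it for subinstances, because Section 4.2 needs that generality.

Fix an answer $\Delta$ for $I$ and a three-valued model $M$ of the completion of $P\cup I\cup\Delta$ on the ground terms. For $J\subseteq I$, call an input predicate *reduced* if it has fewer facts in $J$ than in $I$.

Existential variables will receive ground values depending on $f\in\Gamma$. We write $C[f]$ for the result of simultaneously replacing each name $c$ in a formula $C$ by $f(c)$, and each existential variable by its value.

**Proposition 4.1 (Tracking symmetries).** Suppose that every reduced predicate has at least two facts in $J$. In any derivation for $J$, one can choose the values and attach a set $\mathrm{reach}(N)\subseteq\Gamma$ to each node $N$ so that the following hold.

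1. The root has reach $\Gamma$, and the values of query variables do not depend on $f$. The values of variables introduced by rewriting a conjunct $C$ depend only on $C[f]$.
2. If $f\in\mathrm{reach}(N)$ and $C$ is a conjunct of $N$, then $C[f]$ is true in $M$. Here the disjunction obtained by unfolding an atom of a reduced predicate is identified with that atom until it is split.
3. Only R4 changes the reach. The successor for a disjunct $D$ retains those $f$ for which $D[f]$ is true.
4. R10 does not change $C[f]$ for $f\in\mathrm{reach}(N)$.

**Proposition 4.2 (Agreement).** Let $J=I$, and let $N$ be a successful node with non-empty reach. Let $Y$ be the set of names on which all members of $\mathrm{reach}(N)$ agree. Then $\mathcal F$ accepts the set $I|_Y$ of facts of $I$ whose names all lie in $Y$.

Thus the symmetries that share a successful branch must agree on enough names to support an answer.

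### 4.2 Failure Branches

Theorem 4.1 does not bound the work needed to find a first answer. On a negative instance, however, the search cannot stop early.

In this subsection $I$ is an accepted instance with a set $Z$ of $n$ interchangeable names. We choose $z_0\in Z$, put $Z'=Z\setminus\{z_0\}$, and let $J$ be $I$ without the facts that mention $z_0$.

**Theorem 4.2 (Lower bound for failure derivations).** For every acyclic formalisation there are $\varepsilon>0$ and $n_0$, independent of the solver, such that for all $I,Z,J$ as above with $n\ge n_0$, every failure derivation for $J$ has at least $2^{\varepsilon n}$ branches.

Taking $I$ to be $K_{m+1}$ with $m+1$ colours gives a bound of $2^{\Omega(m)}$ for every acyclic formalisation of colourability. With names as vertices, the same follows for perfect matching from $I=K_{2m}$, and for Hamiltonicity from $I=K_{m,m}$.

The proof turns a failure derivation into a device that examines $f$ on $Z'$ and narrows down the missing value $f(z_0)$.

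**Definition 4.1 (Locator).** A function on $\mathrm{Sym}(Z)$ is *$s$-local* if it depends only on the values of $f$ at some fixed set of at most $s$ points of $Z'$. A set is $s$-local if its characteristic function is. A *region* is an intersection of any number of $s$-local sets.

An *$s$-locator* is a finite rooted directed acyclic graph of out-degree at most two, with a region $R_v$ at each vertex $v$, such that:

- the region at the root is $\mathrm{Sym}(Z)$;
- the region at an inner vertex is contained in the union of the regions at its successors;
- each sink $v$ has an $s$-local function $g_v$, whose values are sets of at most $s$ points of $Z$, with $f(z_0)\in g_v(f)$ for all $f\in R_v$.

**Proposition 4.3 (From derivations to locators).** For every acyclic formalisation there is an $s$ such that, for large $n$, a failure derivation for $J$ with $\ell$ branches yields an $s$-locator with fewer than $4\ell$ vertices.

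**Proposition 4.4 (Size of locators).** For fixed $s\ge1$, every $s$-locator has $2^{\Omega(n)}$ vertices.

Theorem 4.2 follows at once. Since locators need not be trees, the bound also applies when results are shared between branches.

To state this, let $P$ be non-recursive. Skolemise the query and the "only if" halves of the completed definitions of the non-input predicates. An *open model* is a two-valued model, on the ground terms, of these definitions, the query, $IC$ and the facts of $J$. It may make further input atoms true.

An *$s$-clause* is a disjunction of first-order sentences, each mentioning at most $s$ names of $Z'$ and not mentioning $z_0$. An *$s$-refutation* is a sequence of $s$-clauses that ends with the empty clause. Each clause must satisfy one of these conditions:

- (i) it is true in all open models;
- (ii) it has the form $\neg p(\vec t)\vee\bigvee_{p(\vec c)\in J}\vec t=\vec c$, with $p$ an input predicate and $\vec t$ closed;
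- (iii) it is a consequence of two earlier clauses.

**Theorem 4.3 (Lower bound with learning).** For a fixed formalisation with non-recursive $P$ and a fixed $s$, every $s$-refutation for $J$ has $2^{\Omega(n)}$ clauses.

Condition (i) admits every lemma that a solver could supply about these sentences. The theorem therefore covers ground resolution modulo $\Re$, provided that each atom mentions at most $s$ of the interchangeable names.

## 5 Tightness and Examples

Theorem 4.1 is exact for colouring cliques. Theorem 4.2 is tight for colouring up to the value of $\varepsilon$.

**Proposition 5.1 (Upper bound).** The following is an acyclic formalisation of colourability over any infinite linear order. Every negative instance with $n$ vertices has a failure derivation of $2^{O(n)}$ steps.

The query is empty, the abducibles are $\mathit{key}$ and $\mathit{val}$, and

$$
\begin{array}{lll}
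P:& \mathit{keyed}(C)\leftarrow \mathit{key}(C,K)\\
& \mathit{valued}(X)\leftarrow \mathit{val}(X,K)\\
& \mathit{used}(K)\leftarrow \mathit{color}(C)\wedge \mathit{key}(C,K)\\
IC:& \mathit{color}(C)\to \mathit{keyed}(C) &(1)\\
& \mathit{vertex}(X)\to \mathit{valued}(X) &(2)\\
& \mathit{val}(X,K)\to \mathit{used}(K) &(3)\\
& \mathit{key}(C,K)\wedge \mathit{key}(C,L)\wedge K\ne L\to \mathit{false} &(4)\\
& \mathit{edge}(X,Y)\wedge \mathit{val}(X,K)\wedge \mathit{val}(Y,L)\wedge K\doteq L\to \mathit{false} &(5)\\
& \mathit{val}(X,K)\wedge \mathit{val}(Y,L)\wedge K\le L\wedge L\le K\to \mathit{true} &(6)\\
& \mathit{val}(X,K)\wedge \mathit{key}(C,L)\wedge K\le L\wedge L\le K\to \mathit{true} &(7)
\end{array}
$$

Here $\doteq$ is equality in $\Re$. The tautologies (6) and (7) allow R6 to compare values.

**Example 5.1 (Acyclicity is needed in Theorem 4.2).** Add to Example 3.1 the usual definition of $\mathit{member}$ and

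$$
\begin{array}{ll}
P:& \mathit{crowded}([V],[\,])\leftarrow \mathit{vertex}(V)\\
& \mathit{crowded}([V|Vs],[C|Cs])\leftarrow \mathit{crowded}(Vs,Cs)\wedge \mathit{joined}(V,Vs)\wedge \mathit{color}(C)\\
& \mathit{joined}(V,[\,])\leftarrow \mathit{vertex}(V)\\
& \mathit{joined}(V,[W|Ws])\leftarrow \mathit{edge}(V,W)\wedge \mathit{joined}(V,Ws)\\
& \mathit{spare}(Cs)\leftarrow \mathit{color}(C)\wedge\neg\, \mathit{member}(C,Cs)\\
IC:& \mathit{crowded}(Vs,Cs)\to \mathit{spare}(Cs).
\end{array}
$$

The predicate $\mathit{crowded}$ holds of a clique and a list of colours that is one shorter. On a given graph it is decided by boundedly many unfoldings, since cliques have bounded size. In a positive instance such a list must omit a colour, so we still have a formalisation of colourability.

On $K_{m+1}$ with $m$ colours, unfolding the new integrity constraint produces $\mathit{spare}([c_1,\dots,c_m])$ without splitting. Splitting on its witness gives $m$ branches, each of which fails by unfolding $\mathit{member}$. Theorem 4.1 still applies to this program.

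**Example 5.2 (The input format matters).** Suppose the list of colours is replaced by one fact giving their number $m$. Following the N-Queens program, we can abduce an integer between $1$ and $m$ for each vertex and post a disequality for each edge. One call to a finite domain solver then settles the instance. Our bounds show that CIFF cannot cheaply derive this representation from symbolic colours, in the two settings they cover.

## 6 Related Work and Comparison

We know of no earlier lower bound on IFF or CIFF derivations that is independent of the program. The closest results come from two other areas.

**Computation without choice.** Symmetry limits generic query languages (Abiteboul and Vianu 1991) and choiceless polynomial time (Blass et al. 1999). The supports used in Proposition 4.3 come from this tradition. Dawar and Grädel (2010) prove limitations for logics with generalised quantifiers, which play a role similar to that of our solver. Theorem 4.1 needs a different argument, because a selection function may treat names asymmetrically and a branch may build terms containing all of them. It also applies to reachability, which is easy in fixed-point logic and in choiceless polynomial time.

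**Proof complexity.** Haken (1985) proved the pigeonhole principle hard for resolution. Riis (2001) proved that the propositional translations of any first-order sentence with infinite but no finite models are exponentially hard for tree-like resolution. Dantchev and Riis (2003) treat general resolution for relativised sentences, and Atserias and Ochremiak (2019) treat local encodings of constraint satisfaction problems. These results do not allow a solver for an arbitrary background theory. Resolution modulo a theory was studied by Robere et al. (2018).

Transporting a model along a supposed bijection between sets of different sizes is a familiar use of the theorem of Ajtai (1994). Without a solver, it gives bounds of the form $2^{n^\delta}$ from the results of Pitassi et al. (1993) and Krajíček et al. (1995). Dantchev et al. (2020) obtain $2^{n^{1-\delta}}$ for resolution on $s$-DNFs and the binary weak pigeonhole principle, allowing $s$ to grow slowly. Theorem 4.3 requires constant $s$, but has a linear exponent and admits arbitrary theory lemmas.

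Our proof of Proposition 4.4 uses three known ideas:

- restriction to a sparse expander (Ben-Sasson and Wigderson 2001; Itsykson et al. 2016);
- the switching argument of Segerlind et al. (2004);
- an adversary who walks through the proof (Pudlák 2000).

The additional requirement is that every position of the adversary must extend to a real permutation, since this is what makes all solver lemmas true. Proposition 5.1 is an analogue of the $2^{O(n)}$ tree-like refutation of the binary pigeonhole principle (Dantchev et al. 2020), with medians in place of bits.

## 7 Conclusions

With symbolic colours, no well-typed reformulation and no solver can reduce the number of successful branches in the best conclusive derivations of the published colouring program on cliques. Among acyclic formalisations, the best worst-case size of failure derivations for colouring is $2^{\Theta(n)}$.

To get below the first bound, one must change the input or the calculus, for example by adding a rule that discards symmetric branches. The second bound can be avoided by recursion, as Example 5.1 shows, but that example uses a carefully chosen order of unfolding. We leave open whether the fixed selection function of the CIFF System can achieve the same.

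## Appendix A Proofs

### Proof of Proposition 4.1

Give the query variables their values in the fixed answer, and define reach as in items 1 and 3. We choose the remaining values and prove item 2 by induction down the tree. It holds at the root, which contains no names.

**R1, non-input predicate.** A true atom has a disjunct that is true for some values of its local variables. Fix such a disjunct and such values once for each true ground atom. Give the variables of the other disjuncts fixed default values of the right type. Since $P$ contains no names, the new disjunction is true at $f$.

**R1, input predicate.** The atom $p(\vec t)[f]$ is true and $f$ is a symmetry. Its value is therefore $p(f(\vec c))$ for some $p(\vec c)\in I$. If $p$ is not reduced, this fact is in $J$ and the disjunct $\vec t=\vec c$ is true at $f$. If $p$ is reduced, the convention in item 2 applies.

**R2.** Whenever $p(\vec t)$ is false, so is each disjunct of its definition. For input predicates this holds because $f(J)\subseteq I$.

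**R3.** The atom $p(\vec u)$ is true, so $p(\vec t)$ is not false when $\vec t=\vec u$.

**R7.** Any $f\in\mathrm{reach}(N)$ would satisfy the rejected constraints. Hence the reach is empty.

**R12.** If the value of $X$ matches $t$, give the new existential variables the unique matching values. The first disjunct is then true. Otherwise give them default values, and the second disjunct is true.

R4 preserves item 2 by the definition of reach. The other rules replace formulae by equivalent ones. For R5 and R6 this uses the two-valuedness of equality and constraints, and for R8 and R9 it uses the fact that $f$ permutes the names.

Finally, in R10 the equation $X=t$ is true and $t$ has no arithmetic operation. Thus $X[f]$ and $t[f]$ are the same term, which proves item 4. ∎

### Descendants

Along a branch, the *children* of a conjunct are the conjuncts that replace it. The result of R3 is a child of the implication used. R10 changes conjuncts in place.

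We regard R5 as a case split that adds equations or a negated conjunction of equations. These have no parent. The two atoms stay in place, except that one may be dropped.

Every child is created after its parent. Note also that $C[f]$ and $C[f']$ are identical exactly when each name and existential variable of $C$ has the same value at $f$ and $f'$.

### Proof of Proposition 4.2

Choose $f_0\in\mathrm{reach}(N)$. Call a conjunct $C$ on the branch to $N$ *stable* if $C[f]$ is the same for all $f\in\mathrm{reach}(N)$. R10 affects neither stability nor $C[f_0]$.

Let $\Delta^*$ consist of the values at $f_0$ of the stable abducible atoms of $N$. Let $M^*$ be any three-valued model of the completion of $P\cup f_0(I|_Y)\cup\Delta^*$.

We show that $C[f_0]$ is true in $M^*$ for every stable $C$ that is an initial conjunct or descends from one. The branch is finite, so we may use induction in reverse order of creation.

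*Equations, constraints and disequalities.* These are true in $M$. Once their existential variables are grounded, they have the same truth value in every model.

*Abducible atoms.* An atom dropped by R5 has the same value as the retained atom at every $f\in\mathrm{reach}(N)$. Following such replacements leads to an atom of $N$ with the same constant value. Here and below, two instances of a conjunct are regarded as the same if they differ only in closed arithmetic subterms of equal value; the choices in Proposition 4.1 depend only on these values. The atom of $N$ is therefore stable, and its value lies in $\Delta^*$.

*Input atoms.* The atom $p(\vec t)$ is unfolded, and the branch takes a disjunct $\vec t=\vec c$ with $p(\vec c)\in I$. This equation is true at every $f\in\mathrm{reach}(N)$. Since $\vec t$ has constant value, so does $f(\vec c)$. Hence the names in $\vec c$ belong to $Y$, and the atom is true in $M^*$.

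*Other defined atoms.* By item 1 of Proposition 4.1, the child produced by R1 is stable. It is true by induction, so the atom is true by its completed definition.

*Disjunctions.* The conjuncts of the chosen disjunct are stable, hence true.

*Implications rewritten by R2.* For a non-input predicate all children are stable, and together they imply the parent. For an input predicate, the children arising from facts of $I|_Y$ are stable. At $f_0$ they account for all the facts of that predicate in $f_0(I|_Y)$, so they imply the parent in $M^*$.

*Other rewritten or deleted conjuncts.* The children are stable and imply the parent. For R12, stability follows from item 1 of Proposition 4.1, and the implication follows from uniqueness of the matching values.

*Implications remaining in $N$.* By (S), it remains to consider $a(\vec t)\wedge B\to H$ with $a$ abducible. Fix values for its universal variables. If $a(\vec t)$ is not false in $M^*$, it equals the value of a stable atom $a(\vec u)$ of $N$. By (S), the implication has the child $\vec t=\vec u\wedge B\to H$. This child is stable and therefore true. Thus $B$ is false or $H$ is true, as required.

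All initial conjuncts are stable. Hence $\Delta^*$ is an answer for $f_0(I|_Y)$. Renaming by $f_0^{-1}$ leaves $\mathcal F$ unchanged and gives an answer for $I|_Y$. ∎

### Proof of Theorem 4.1

Apply Proposition 4.1 with $J=I$. At each split, every $f$ in the reach satisfies a disjunct. Failure nodes have empty reach. Since the derivation is conclusive, the reaches of its successful nodes cover $\Gamma$.

Consider a successful node $N$ with $f_0\in\mathrm{reach}(N)$. Let $Y$ be as in Proposition 4.2, and let $\Gamma'$ be its pointwise stabiliser in $\Gamma$. Then $\mathrm{reach}(N)\subseteq f_0\Gamma'$. In particular, every name fixed by $\Gamma'$ lies in $Y$, so $I^{\Gamma'}=I|_Y$.

By Proposition 4.2 this instance is accepted. If $\ell$ is the minimum in the theorem, it follows that

$$|\mathrm{reach}(N)|\le|\Gamma'|\le|\Gamma|/\ell.$$

At least $\ell$ such sets are needed to cover $\Gamma$. ∎

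### Proof of Corollary 4.1

1. Let $\Gamma$ be the symmetric group on the colours. If $I^{\Gamma'}$ is positive, then $\Gamma'$ fixes at least $\chi$ colours, so $|\Gamma'|\le(m-\chi)!$.

   For Example 3.1, first unfold the constraint on vertices, split each $\mathit{color}$ atom, and substitute. All abducibles are now ground and concern distinct vertices. The only further splits come from R5, and their equality cases fail. Exactly one branch succeeds for each proper colouring, and $K_\chi$ has $m!/(m-\chi)!$ of these.

2. Put $k$ layers of three vertices between the source and the target, with all edges from each layer to the next. Let $\Gamma=S_3^k$ permute the layers separately. If $I^{\Gamma'}$ contains a path from source to target, then $\Gamma'$ fixes a vertex in each layer. Its index is therefore at least $3^k$. ∎

### Proof of Proposition 4.3

Let $r\ge1$ bound the arities of the input predicates, and let $n\ge r+2$. By interchangeability, a reduced predicate has at least two facts in $J$, and the other input predicates mention no name of $Z$. Apply Proposition 4.1 with $\Gamma=\mathrm{Sym}(Z)$.

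Say that $S\subseteq Z'$ *supports* a conjunct $C$ at $N$ if $C[f]$ is determined by $f|_S$ for $f\in\mathrm{reach}(N)$. Initial conjuncts have empty support. A support survives R10 and any shrinking of the reach. It also passes to children, with two exceptions:

- R3 requires adding a support of the propagated atom.
- Using an input fact, in R2 or in splitting an unfolded input atom, requires adding at most $r$ names.

We first bound the number of these additions. Define the weight of a predicate as one plus the sum of the weights of all predicate occurrences in the bodies of its clauses in $P$. This is well defined because $P$ is non-recursive. The weight of a conjunct is the sum over its predicate occurrences, ignoring equality and constraints. Let $\kappa\ge1$ bound the weights of the initial conjuncts.

A child never weighs more than its parent, and each addition removes a predicate occurrence. Hence a chain of descendants of an initial conjunct has at most $\kappa$ additions.

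Let the ranks be $0,\dots,h$. An atomic conjunct of rank $i$ descends from an initial conjunct in which its predicate is positive. Every atom propagated along this chain has a predicate that is negative there, and so has rank below $i$. By induction, atoms of rank $i$ have supports of size at most $r\kappa^{i+1}$.

It follows that every descendant of an initial conjunct has a support of size at most $r\kappa^{h+2}$. The formulae introduced by R5, and their descendants, are supported by the union of the supports of two atoms. Thus every disjunct in every split has a support of size at most

$$s=2r\kappa^{h+2}.$$

Contract all steps with a single successor, since they do not change the reach. The resulting tree has at most $2\ell-1$ nodes. If $N$ has successors $N_1,\dots,N_k$, then

$$\mathrm{reach}(N_i)=\mathrm{reach}(N)\cap T_i$$

for $s$-local sets $T_i$. In particular, all reaches are regions.

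Replace this split by a chain of regions

$$E_j=\mathrm{reach}(N)\setminus(T_1\cup\dots\cup T_j),\qquad 0\le j\le k,$$

where $E_0$ labels $N$, and $E_{j-1}$ has successors $N_j$ and $E_j$. The resulting graph has fewer than $4\ell$ vertices.

Its sinks are the failure nodes, whose regions are empty, and the vertices $E_k$. The set $E_k$ is empty unless the split unfolds an atom $p(\vec t)$ of a reduced predicate. In that case, for $f\in E_k$, the value of the atom is $p(f(\vec c))$ for some $p(\vec c)\in I\setminus J$. Hence $f(z_0)$ is among the values of $\vec t$.

These at most $r$ values are determined by a support of the atom. Let $g$ return those that lie in $Z$, and let it return $\emptyset$ on restrictions that do not occur in the reach. This is the required $s$-local function. ∎

### Proof of Proposition 4.4

There is an $\eta>0$ such that, for every large even $\nu$, some cubic graph on $\nu$ vertices has the following property: each set of $k\le\nu/2$ vertices, together with its neighbours, has size at least $(1+\eta)k$ (Bollobás 1988).

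Fix $b>2s$ with $(b-s-1)(1+\eta)\ge b$. By restricting the locator to permutations that fix fewer than $2b$ chosen points of $Z'$, we may assume $n=b\nu$ with $\nu$ even.

Divide $Z$ into blocks of size $b$, indexed by the vertices of the graph. The distance between two points is the distance between their blocks. Points at distance at most one are *neighbours*. Each point has $d=4b$ neighbours, itself included.

A *position* is a partial injection from $Z'$ to $Z$ that maps points to neighbours. A permutation is *admissible* if its restriction to $Z'$ is a position. Put

$$U(\alpha)=\{f(z_0): f\text{ is admissible and extends }\alpha\}.$$

Call $\alpha$ *good* if $|U(\alpha)|>n/2$. A good position has an admissible extension, and its subsets are good.

**Step 1. A position whose domain and range each meet every block in at most $s$ points is good.**

Let $y\notin\mathrm{ran}\,\alpha$. The sets $L=Z'\setminus\mathrm{dom}\,\alpha$ and $R=Z\setminus(\mathrm{ran}\,\alpha\cup\{y\})$ have equal size. Each contains at least $b-s-1$ points of every block.

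Suppose there is no perfect matching of $L$ to neighbours in $R$. By Hall's theorem there are $L_0\subseteq L$ and $R_0\subseteq R$, with no neighbouring pair between them, such that $|L_0|+|R_0|>|R|$.

No block meets both sets, so one of them meets $k\le\nu/2$ blocks. That set has at most $bk$ points, and at least $(b-s-1)(1+\eta)k\ge bk$ neighbours on the other side. This gives $|L_0|+|R_0|\le|R|$, a contradiction.

Hence $y\in U(\alpha)$, and $|U(\alpha)|\ge n-s\nu>n/2$.

**Step 2. If $\alpha$ is not good, then $|U(\alpha)|\le|\alpha|/\eta$.**

Write $U=U(\alpha)$. We may assume that some admissible $f$ extends $\alpha$. Draw an arc from $u$ to $f(a)$ whenever $a\in Z'\setminus\mathrm{dom}\,\alpha$ is a neighbour of $u$. We claim that $U$ is the set of points reachable from $u_0=f(z_0)$.

Given a simple path $u_0,\dots,u_k$ with $u_i=f(a_i)$, send $a_i$ to $u_{i-1}$ instead, and $z_0$ to $u_k$. This shows $u_k\in U$.

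Conversely, let $f'$ be an admissible extension of $\alpha$ with $f'(z_0)\ne u_0$. The cycle of $f\circ f'^{-1}$ through $u_0$ leads to $f'(z_0)$. It avoids $\mathrm{ran}\,\alpha$, whose points are fixed. Each of its steps before $f'(z_0)$ is therefore an arc, which proves the claim.

By the claim, all neighbours of points of $U$ lie in $f^{-1}(U)\cup\mathrm{dom}\,\alpha$. On the other hand, $U$ meets at least $\lceil|U|/b\rceil$ blocks, and this number is at most $\nu/2$. So $U$ has at least $(1+\eta)|U|$ neighbours. Thus $(1+\eta)|U|\le|U|+|\alpha|$.

**Step 3. Put $\gamma=\eta/(4d)$. If $\alpha$ is good and $|\alpha|+1\le\gamma n$, then any given point of $Z'$ can be put in its domain, or any given point of $Z$ in its range, by adding at most one pair and keeping it good.**

If the point is not already there, at most $d$ positions $\alpha'$ are candidates. Their sets $U(\alpha')$ cover all but at most one point of $U(\alpha)$. For $n>4$, one of them satisfies

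$$|U(\alpha')|\ge\frac{n/2-1}{d}>\frac{n}{4d}\ge\frac{|\alpha'|}{\eta}.$$

It is good by Step 2.

**Step 4. A random good position.**

Independently mark each $a\in Z'$ with probability $\mu=\gamma/4$, and choose a uniformly random neighbour $y(a)$. Let $\rho$ contain $(a,y(a))$ if:

- $a$ is marked;
- at most $s$ marked points lie within distance two of $a$;
- no other marked point chose $y(a)$.

Points whose choices lie in the same block are within distance two of each other. So $\rho$ is always good by Step 1. By Markov's inequality, $|\rho|\le\gamma n/2$ with probability at least $1/2$.

Let $\tau$ be a non-empty position of size at most $s$. Consider the event that its domain is marked, its points choose their $\tau$-values, and no other point within distance two of its domain is marked. This event implies $\tau\subseteq\rho$. A ball of radius two has at most 10 blocks, so the event has probability at least

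$$q=(\mu/d)^s(1-\mu)^{10bs}.$$

Such events are independent when the domains are pairwise more than distance four apart. A ball of radius four has at most 46 blocks. From $c$ such positions with disjoint domains, we can therefore select at least $c/(46bs)$ with independent events. The probability that $\rho$ contains none of the $c$ positions is at most $e^{-\delta c}$, where $\delta=q/(46bs)$.

**Step 5. Regions become shallow decision trees.**

For a family $\mathcal T$ of positions, consider decision trees that query values $f(a)$, with $a\in Z'$, and decide for admissible $f\supseteq\rho$ whether $f$ extends a member of $\mathcal T$. Let $\mathrm{depth}(\mathcal T)$ be their least depth.

We claim that for each $j\le s$ there is a constant $\delta_j>0$ such that, if all members of $\mathcal T$ have size at most $j$, then

$$\Pr[\mathrm{depth}(\mathcal T)>w]\le e^{-\delta_jw}\qquad\text{for all }w>0.$$

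The depth is zero if $j=0$ or if $\mathcal T$ contains the empty position. Take $\delta_0=1$. For the inductive step, choose $\beta>0$ with $s\beta\le1/2$ and $s\beta\ln d\le\delta_{j-1}/4$. Take a maximal subfamily of $\mathcal T$ with disjoint domains.

If it has at least $\beta w$ members, then by Step 4 the depth is zero except with probability $e^{-\delta\beta w}$.

Otherwise the union $S$ of its domains has size at most $s\beta w$ and meets the domain of every member of $\mathcal T$. Query $S$. For each of the at most $d^{|S|}$ outcomes, discard the inconsistent members and remove $S$ from the domains of the others. This leaves a family of positions of size at most $j-1$ that does not depend on $\rho$.

The probability that one of these families has depth above $w/2$ is at most

$$d^{|S|}e^{-\delta_{j-1}w/2}\le e^{-\delta_{j-1}w/4}.$$

Since $|S|\le w/2$, the claim holds with $\delta_j=\min(\delta\beta,\delta_{j-1}/4)$.

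**Step 6. The walk.**

Put $w=\gamma n/8$, and suppose that the locator has fewer than $e^{\delta_sw}/2$ vertices. An admissible permutation lies outside a given region exactly when it extends a member of some fixed family of positions of size at most $s$. We can therefore fix $\rho$ with $|\rho|\le\gamma n/2$ such that every region of the locator has a decision tree of depth at most $w$.

We walk from the root, maintaining a vertex $v$ and a good position $\alpha\supseteq\rho$ such that $|\alpha\setminus\rho|\le w$ and every admissible extension of $\alpha$ lies in $R_v$. Initially $\alpha=\rho$. All positions used below have size at most $\gamma n/2+3w+2s$, so Step 3 applies for large $n$.

At an inner vertex, extend $\alpha$ to answer the decision trees of its successors. The result has an admissible extension. This extension lies in $R_v$, and hence in the region of some successor. Move to that successor, retaining only $\rho$ and the answers to its tree. The invariant is preserved.

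At a sink $v$, extend $\alpha$ to the points on which $g_v$ depends. Then put all points of the resulting value of $g_v$ into its range. An admissible extension $f$ now lies in $R_v$ but has $f(z_0)\notin g_v(f)$. This contradicts Definition 4.1. ∎

### Proof of Theorem 4.3

Since $P$ is non-recursive, $M$ is two-valued. Expand it by Skolem functions. For $f\in\mathrm{Sym}(Z)$, let $M_f$ be this structure with each $c\in Z$ interpreted as $f(c)$. It is isomorphic to an open model, because $f(J)\subseteq I$.

Label each clause with the set of $f$ for which it is false in $M_f$. This is a region, and the empty clause receives all of $\mathrm{Sym}(Z)$.

A clause of type (i) has empty region. A clause of type (ii) is false only if $f(z_0)$ is among the values of $\vec t$, and these values are $s$-local. The region of a clause of type (iii) is covered by the regions of its premises.

The refutation is therefore a $\max(s,r)$-locator, where $r\ge1$ bounds the arities of the input predicates. Proposition 4.4 applies. ∎

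### Proof of Proposition 5.1

A proper colouring gives an answer: assign distinct keys to the colours, and give each vertex the key of its colour. Conversely, in an answer each vertex has a value that is the key of some colour. By (4) each colour has only one key, so (5) makes the resulting colouring proper.

For acyclicity, use these ranks:

| Rank | Predicates |
|---|---|
| 0 | $\mathit{vertex},\mathit{edge}$ |
| 1 | $\mathit{valued},\mathit{val}$ |
| 2 | $\mathit{used},\mathit{color}$ |
| 3 | $\mathit{keyed},\mathit{key}$ |

Consider a negative instance with $n$ vertices and $m$ colours, so that $m<n$. Without splitting, (1) and (2) produce an atom $\mathit{key}(c,K_c)$ for each colour and $\mathit{val}(v,K_v)$ for each vertex.

Propagation into (6) or (7), followed by R6 and R4, performs a three-way comparison of $K_v$ with any of these variables. We make each comparison at most once on a branch, and close inconsistent branches by R7.

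Maintain a set $W$ of vertices and a set $S$ of colours such that:

- the graph induced on $W$ cannot be coloured from $S$;
- the constraints on the branch entail $K_v\ne K_c$ for all $v\in W$ and colours $c\notin S$.

Initially $W$ and $S$ contain all vertices and all colours. The first condition implies $|S|<|W|$.

Find a median of the $K_v$, for $v\in W$, with $O(|W|)$ comparisons, breaking ties in a fixed order (Blum et al. 1973). Compare the variables of all members of $W$ and $S$ with it. This gives three pairs $(W_<,S_<)$, $(W_=,S_=)$ and $(W_>,S_>)$.

Each pair satisfies the second condition. At least one satisfies the first, since otherwise their colourings could be combined. If it is an outer pair, continue with that pair, which has at most $|W|/2$ vertices.

If it is the middle pair, there are two cases.

- If $S_=$ is non-empty, then $W_=$ contains an edge. Constraint (5) closes the branch by R6 and R7.
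- If $S_=$ is empty, take $v\in W_=$. The branch entails $K_v\ne K_c$ for every colour $c$. Use (3), unfold $\mathit{used}(K_v)$, and split on its colour. Each case contains both $\mathit{key}(c,K_v)$ and $\mathit{key}(c,K_c)$, so (4) closes it by R6 and R7.

A branch makes $O(n+n/2+\cdots)=O(n)$ comparisons and has polynomial length. There are at most $3^{O(n)}(2m+2)$ branches, so the derivation has $2^{O(n)}$ steps. ∎
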